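\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\let\proof\relax
\let\endproof\relax
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}

\newcommand{\floor}[1]{\left\lfloor #1 \right\rfloor}
\newcommand{\gr}{\mathcal{G}}
\newcommand{\vr}{\mathcal{V}}
\newcommand{\ed}{\mathcal{E}}
\newcommand{\gt}{T(\gr,\pi)}
\newcommand{\gtw}{T_{\max}(\gr)}
\newcommand{\gtb}{T_{\min}(\gr)}

\begin{document}
\title{Deleting Leaves in Pairs Bounds the Communication Time\\ of Greedy Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider $n$ agents that run a greedy algorithm over a connected network, each forwarding the decisions made so far to the next agent in a fixed order. Konda, Grimsman, and Marden showed that the largest communication time over all networks is exactly $2n-4$ under the best ordering and exactly $\floor{n^2/2}-1$ under the worst. We give a short, self-contained proof of both equalities. The main saving is in the quadratic upper bound, which follows from the triangle inequality and an induction that deletes two arbitrary leaves of a tree. No rewiring of the network and no analysis of extremal orderings is needed.
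\end{abstract}

\section{Introduction}
\label{sec:intro}

Greedy algorithms let a team of agents reach a joint decision one agent at a time. Since each agent must learn what its predecessors chose, the running time on a sparse network depends on how far apart consecutive agents are. This leads to two questions:
\begin{enumerate}
    \item How long can communication take when the agents are ordered as well as possible?
    \item How long can it take when they are ordered as badly as possible?
\end{enumerate}
The main theorem of Konda, Grimsman, and Marden \cite{konda} gives the exact answers, $2n-4$ and $\floor{n^2/2}-1$.

The same quantities were studied earlier in graph theory, as the \emph{traceable number} and the \emph{upper traceable number}. The bound $2n-4$ is due to Saenpholphat, Okamoto, and Zhang \cite{measures}, and the bound $\floor{n^2/2}-1$ appears in work of the same authors \cite{upper,onupper}. More general theorems stating that a path maximizes a sum of distances are proved in \cite{silva,dzurik}, and the orderings of a path are analyzed in \cite{bulteau}.

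Most of the effort in \cite{konda} goes into the second question. The network is transformed into a path, and a result of \cite{bulteau} then supplies the worst ordering of that path. We avoid both steps by routing every message through one relay point. To find the relay, we delete any two leaves of a spanning tree and recurse. The required estimate is then the identity $(n-2)^2/4+(n-1)=n^2/4$.

Section \ref{sec:model} fixes the notation. Section \ref{sec:main} states the theorem and constructs the relay. Section \ref{sec:compare} compares the argument with earlier ones and credits its ingredients, and Section \ref{sec:conc} concludes. The Appendix completes the proof, which relies on no cited result.

\section{Model}
\label{sec:model}

We use the model of \cite{konda}. The agents are the $n$ vertices of a connected, undirected graph $\gr=(\vr,\ed)$, and $d(u,v)$ is the number of edges on a shortest path from $u$ to $v$. An \emph{ordering} $\pi$ is a list $(v_1,\dots,v_n)$ that contains each vertex once. Agent $v_i$ sends all decisions made so far to agent $v_{i+1}$, at a cost of one time unit per edge. The communication time is therefore
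\begin{equation}
    \label{eq:time}
    \gt=\sum_{i=1}^{n-1} d(v_i,v_{i+1}).
\end{equation}
We call each pair $(v_i,v_{i+1})$ a \emph{step}. The best and worst times on $\gr$ are
\begin{equation*}
    \gtb=\min_\pi \gt, \qquad \gtw=\max_\pi \gt.
\end{equation*}

We picture each edge as a segment of length one, so that $d$ also measures distances to midpoints of edges. Formally, subdivide every edge once and halve all distances. This preserves the distances between vertices and the triangle inequality. A \emph{point} is a vertex or the midpoint of an edge.

\section{Main Results on Communication Time}
\label{sec:main}

\subsection{Motivating Example}

Place six agents on a path, at positions $1,\dots,6$. The ordering $(4,1,6,2,5,3)$ takes time $3+5+4+3+2=17$, as in \cite{konda}. To see that no ordering is slower, let the last agent send an extra message back to the first, and route all six messages through position $3.5$. Each agent sends once and receives once, so in any order the total length is
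\begin{equation*}
    2\left(\tfrac52+\tfrac32+\tfrac12+\tfrac12+\tfrac32+\tfrac52\right)=18.
\end{equation*}
The extra message accounts for at least $1$, which leaves at most $17$. We will see that every network has a relay point that is at least as good as the middle of a path.

\subsection{Communication Run-time Characterizations}

The following is Theorem 1 of \cite{konda}.

\begin{thm}
\label{thm:main}
For every $n\ge 3$,
\begin{align}
    \max_{\gr}\ \gtb &= 2n-4, \label{eq:best}\\
    \max_{\gr}\ \gtw &= \floor{n^2/2}-1, \label{eq:worst}
\end{align}
where $\gr$ ranges over the connected, undirected graphs on $n$ vertices.
\end{thm}
\begin{proof}
See the Appendix, which uses Proposition \ref{prop:relay} below.
\end{proof}

\subsection{A Relay that is Close to All Agents}

\begin{prop}
\label{prop:relay}
Every tree on $n\ge1$ vertices has a point $c$ whose distances to the vertices are each at most $(n-1)/2$ and sum to at most $n^2/4$.
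\end{prop}
\begin{proof}
For $n=1$ take the vertex, and for $n=2$ take the midpoint of the edge. For $n\ge3$, delete any two leaves, and let $c$ be the point given by induction for the remaining tree on $n-2$ vertices. Each deleted leaf has its neighbor in that tree, so it lies within $(n-3)/2+1=(n-1)/2$ of $c$. The other distances are unchanged, and the sum is at most $(n-2)^2/4+(n-1)=n^2/4$.
\end{proof}

\section{Comparison with Other Proofs}
\label{sec:compare}

The proof of Eq. \eqref{eq:worst} in \cite{konda} reattaches the branches of a tree until it becomes a path, comparing communication times at each move. It then invokes the solution for the path in \cite{bulteau}, which it outlines as an exchange argument that excludes three patterns. Dz\'urik \cite{dzurik} also reattaches branches. Da Silva and Nikiforov \cite{silva} use a weighted induction that moves a leaf to the better end of a path. These two papers treat more general sums of distances, but each still needs a separate solution for the path to reach Eq. \eqref{eq:worst}. The work in \cite{upper} gives an exact formula for each tree, which must then be maximized over all trees.\footnote{For \cite{measures,upper,onupper,zelinka,aouchiche}, our comparison is based on the results they state and not on the details of their proofs.} Here the whole upper bound consists of Proposition \ref{prop:relay} and Eq. \eqref{eq:relay}.

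Bounding a tour by twice the total distance to one point is a standard device, used for example for maximum traveling salesman tours \cite{fekete} and for radio labelings of trees \cite{liu}. The value $n^2/4$ is also known: Zelinka \cite{zelinka}, and later Aouchiche and Hansen \cite{aouchiche}, showed that some vertex has total distance at most $\floor{n^2/4}$. Combining these facts gives the upper bound in Eq. \eqref{eq:worst}, but leaves the work inside the cited estimate. A standard way to prove that estimate is to choose a median or central vertex, establish a balance property of its branches or distance levels, and compare with a path according to the parity of $n$.

Proposition \ref{prop:relay} needs none of these steps. It adapts the classical leaf stripping that locates Jordan's center of a tree \cite{jordan}. Removing exactly two leaves makes the recursion independent of the shape of the tree, and allowing midpoints lets one formula serve both parities. The resulting point need not be optimal. On the star with four vertices, for instance, it is the midpoint of an edge and not the hub. Our contribution is the proof of Eq. \eqref{eq:worst} through this induction.

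For Eq. \eqref{eq:best}, the proof in \cite{konda} passes to spanning walks and computes the shortest such walk in every tree. We use instead the familiar insertion estimate for traveling salesman tours \cite{rosenkrantz}, and claim no new idea for this half. The extremal examples, the star and the zigzag on a path, are those used in \cite{konda}.

\section{Conclusion}
\label{sec:conc}

Both communication guarantees of \cite{konda} follow from the triangle inequality and a short induction. Inserting one agent at a time gives $2n-4$ for the best ordering. Deleting two leaves at a time gives a relay, and with it the bound $\floor{n^2/2}-1$ for all orderings at once.

\appendix

\begin{proof}[Proof of Theorem \ref{thm:main}]
\emph{Upper bound in Eq. \eqref{eq:best}.} Since $\gr$ is connected and $n\ge3$, it contains a path on three vertices. List these in order, so that the steps have total length $2$. While some vertex is unlisted, connectivity gives an unlisted $v$ adjacent to a listed $u$, and we insert $v$ directly after $u$. This creates a step of length $1$. If $u$ had a successor $w$, it also replaces $d(u,w)$ by $d(v,w)\le 1+d(u,w)$. Each of the $n-3$ insertions thus adds at most $2$, and $\gtb\le 2+2(n-3)=2n-4$.

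\emph{Lower bound in Eq. \eqref{eq:best}.} On a star, a step has length $1$ if it involves the hub and length $2$ otherwise. At most two steps involve the hub, so every ordering takes time at least $2(n-1)-2=2n-4$.

\emph{Upper bound in Eq. \eqref{eq:worst}.} Passing to a spanning tree shortens no distance, so we may assume that $\gr$ is a tree. Take $c$ from Proposition \ref{prop:relay}. Given any ordering $\pi$, set $v_{n+1}=v_1$. Since $d(v_n,v_1)\ge1$, the triangle inequality gives
\begin{equation}
\label{eq:relay}
\begin{split}
    \gt+1 &\le \sum_{i=1}^{n}\big(d(v_i,c)+d(c,v_{i+1})\big)\\
          &= 2\sum_{v\in\vr} d(c,v)\le \frac{n^2}{2}.
\end{split}
\end{equation}
As $\gt$ is an integer, it is at most $\floor{n^2/2}-1$.

\emph{Lower bound in Eq. \eqref{eq:worst}.} On the path with vertices $1,\dots,n$, the zigzag $(1,n,2,n-1,\dots)$ has steps of lengths $n-1,n-2,\dots,1$ and ends at $\floor{n/2}+1$. Move this last vertex to the front. The step of length $1$ is replaced by one of length $\floor{n/2}$, so the time becomes
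\begin{equation*}
    \frac{n(n-1)}{2}-1+\floor{\frac n2}=\floor{\frac{n^2}{2}}-1. \qedhere
\end{equation*}
\end{proof}

\end{document}
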